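# Exact Marginal MAP for Plated Factor Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Marginal MAP maximizes over some variables of a factor graph and sums over the rest. Variable elimination must perform the sums first, which takes exponential time even with a single plate. We show that, for bounded domains, marginal MAP can nevertheless be solved exactly in polynomial time on every plated factor graph accepted by tensor variable elimination, whichever variables are maximized. This extends to a dichotomy for arbitrary graphs: unless P = NP, a minor-closed class admits polynomial-time marginal MAP exactly when it excludes the graph of some hidden Markov model. For nested plates with Markov dependence, we classify every model and query as polynomial, quasi-polynomial, or NP-hard. Under the Exponential Time Hypothesis the middle case cannot be avoided, and one two-plate model has complexity $N^{\Theta(\log N)}$. The algorithms rest on a vertex bound for polytopes built from sums and unions in fixed dimension.

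## 1 Introduction

Plated factor graphs describe models with repeated structure. Obermeyer et al. (2019) introduced tensor variable elimination for these graphs and characterized its success by one forbidden minor. Their algorithm is generic in the semiring, so it can sum over all variables or maximize over all variables.

Many queries need both operations. In a hierarchical model of animal movement, for example, one wants the most probable behavior sequences with the random effects summed out. This is marginal MAP. Since sums and maxima do not commute, elimination has to remove the random effects first. Doing so couples every variable in the plates below them into one exponentially large table.

Small treewidth does not rescue the situation, because marginal MAP is NP-hard on trees with bounded domains (de Campos, 2011). The question is which structures make it tractable.

In this work we answer that question in three settings, always with bounded domains.

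1. **Plates.** Marginal MAP has the same tractability boundary as sum-product inference, for every query (Theorem 2).
2. **Arbitrary graphs.** For minor-closed classes and arbitrary queries, the only obstruction is the *comb*, the graph of a hidden Markov model (Theorem 3).
3. **Markov plates.** Each nested model and query is polynomial, quasi-polynomial, or NP-hard, according to two graphical conditions (Theorem 4).

The logarithm of the objective is convex in the logarithm of any message. It therefore suffices to keep assignments whose log-messages are vertices of a convex hull. Our main tool, Theorem 1, shows that there are few such vertices, even along a Markov chain with arbitrary real weights.

## 2 Related Work

Park and Darwiche (2004) proved marginal MAP NP-hard on polytrees. De Campos (2011) proved hardness on trees with bounded domains and on naive Bayes models with unbounded domains. He also gave a fully polynomial approximation scheme when both treewidth and domains are bounded.

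The standard guarantee for exact computation requires a low-width elimination order that respects the order of the operators (Liu and Ihler, 2013; Abo Khamis et al., 2016). That width is unbounded in our tractable classes. Lifted marginal MAP (Sharma et al., 2018) exploits identical tables, which we do not assume. Propagating pruned sets of messages is an established technique (de Campos, 2011; Mauá and de Campos, 2012). Our contribution is to determine when those sets can be kept small.

For sum-product inference, the necessity of bounded treewidth was studied by Chandrasekaran et al. (2008) and Kwisthout et al. (2010). Theorem 3 gives a corresponding boundary for marginal MAP.

Maximizing a convex function over a low-dimensional Minkowski sum is classical (Gritzmann and Sturmfels, 1993; Onn and Rothblum, 2004), and this handles a single independent plate. Pachter and Sturmfels (2004) propagate polytopes through graphical models, with polynomial bounds that rely on small integer coordinates. For arbitrary coordinates, polynomial bounds are known in the plane (Fernández-Baca and Slutzki, 1994; Hrubeš and Yehudayoff, 2021). In higher dimensions, the bounds of Gajjar and Radhakrishnan (2019) and Barth et al. (2022) for paths in general graphs are quasi-polynomial. Theorem 1 gives a polynomial bound at bounded width in every fixed dimension.

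Our quasi-polynomial lower bound adapts the mirrored recursion used to construct many parametric shortest paths (Carstensen, 1983; Mulmuley and Shah, 2001). Nikolova et al. (2006) used the resulting path count to show that their enumeration algorithm for quasi-convex path objectives takes $n^{\Theta(\log n)}$ time. We obtain a conditional lower bound for all algorithms.

## 3 Model: Plated Factor Graphs with Queries

**Definition 1.** Consider a factor graph with nonnegative rational tables and domains of size at most $D$. Partition its variables into *query* variables $Q$ and *summed* variables $S$. *Marginal MAP* asks for the maximum and a maximizer of
$$Z(y)=\sum_{x\in\operatorname{dom}(S)}\ \prod_f f(x,y),\qquad y\in\operatorname{dom}(Q).$$

We write $N$ for the input length in bits and assume that every variable occurs in a factor. Adjacency and connectivity of variables refer to the *primal graph*, in which two variables are adjacent if they share a factor.

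**Definition 2** (Obermeyer et al., 2019). A *plated factor graph* with variables $V$ assigns a set of plates $P(z)$ to each variable or factor $z$, with $P(v)\subseteq P(f)$ whenever $f$ involves $v$. Given plate sizes, *unrolling* creates one copy of $z$ for each choice of indices in its plates. Each factor copy involves the variable copies with matching indices.

We fix the plated graph and the partition $V=Q\cup S$. The input consists of the plate sizes and a table for every factor copy.

A *crossing* is a path in the plated factor graph between variables $u,w$, together with plates $a\in P(u)\setminus P(w)$ and $b\in P(w)\setminus P(u)$, such that all interior variables and factors lie in both $a$ and $b$. This restates the forbidden minor of Obermeyer et al. Their Theorem 1 says that tensor variable elimination succeeds exactly when there is no crossing.

**Definition 3.** In a *Markov plated graph*, the plates form a rooted forest. Each nonempty $P(z)$ consists of one plate, the *home* of $z$, and its ancestors. An argument $v$ of a factor may be *lagged*: the factor copy with index $t$ in the home of $v$ then uses the copy of $v$ with index $t-1$. A factor may use both versions of $v$. Arguments with index zero are dropped.

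**Example 3.1.** One plate of query variables with a shared summed variable gives
$$Z(y)=\sum_x\prod_{i=1}^n f_i(x,y_i).$$
Eliminating $x$ creates up to $D^n$ entries. However, $\log Z(y)$ is a convex function of the vector $\sum_i\log f_i(\cdot,y_i)$, which has at most $D$ coordinates.

**Example 3.2.** An independent plate inside a Markov plate gives
$$Z(y)=\sum_g\sum_{s_1,\dots,s_T}\prod_{t,i} f_{ti}(g,y_{ti})\,f'_{ti}(s_{t-1},y_{ti})\,f''_{ti}(s_t,y_{ti}).$$
This is the model whose complexity will be $N^{\Theta(\log N)}$.

## 4 Inference: Elimination with Candidate Lists

We first give a pruning operation and an algorithm built from it. We then determine the boundary of tractability, first without and then with Markov plates.

### 4.1 An algorithm for marginal MAP

We may assume that all entries are positive integers. To arrange this, clear denominators and replace each table $f$ by $\Lambda f+1$. If $\Lambda$ exceeds the number of full assignments times $\prod_f(1+\max f)$, every new maximizer is an old maximizer. The input grows only polynomially. All our algorithms run on graphs of bounded treewidth, so ordinary elimination evaluates $Z(y)$, and the partial sums below, in polynomial time.

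**Definition 4.** Let $W$ be a set of variables. A list of assignments to $W\cap Q$ is *sufficient for $W$* if, for every assignment to $Q\setminus W$, it contains a completion that maximizes $Z$.

A single query variable has its domain as a sufficient list. The product of sufficient lists for disjoint sets is sufficient for their union: start from a best completion and replace its parts one at a time.

Let $\partial W$ be the set of neighbors of $W$ outside $W$, and fix the values on $\partial W\cap Q$. An assignment $y$ to $W\cap Q$ has the *log-message*
$$a(y)[z]=\log\sum_{\operatorname{dom}(W\cap S)}\ \prod_{f\text{ touching }W}f,\qquad z\in\operatorname{dom}(\partial W\cap S).$$
Once all query variables outside $W$ are fixed,
$$\log Z=\log\sum_z c_z\,e^{a(y)[z]},\tag{1}$$
where $c_z>0$ does not depend on $y$. This is convex in $a(y)$ and 1-Lipschitz in the maximum norm.

The log-message is a sum of *terms*. There is one for each connected component of $W\cap S$, and one for each factor that touches $W$ but not $W\cap S$. A term depends on $y$ only through the neighbors of its component or the arguments of its factor.

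A *polytope formula* is a binary tree whose leaves are points of $\mathbb R^d$. Each gate takes either the Minkowski sum of its inputs or the convex hull of their union.

**Theorem 1.** *A polytope formula of depth $h$ in $\mathbb R^d$ computes a polytope with at most $(4d+2)^{d(h+1)}$ vertices.*

*Proof.* See Appendix A.1. ∎

A gate-by-gate estimate is doubly exponential in $h$, since one Minkowski sum can square the vertex count in dimension three. Theorem 1 shows that this cannot keep happening.

**Lemma 4.1 (Prune).** *Let $D$ and $|\partial W|$ be bounded. Suppose the paths through a layered multigraph encode a sufficient list for $W$. Let it have $O(N)$ layers, at most $w$ nodes per layer, and at most $K$ parallel edges between two nodes. Suppose that every nonconstant term of the log-message is assigned to one layer of edges and is determined by the edge chosen there.*

*Then a sufficient list for $W$ can be computed with size and running time at most $K^{O(1)}N^{O(\log 2w)}$. If $\partial W\cap S=\varnothing$, the size is bounded and the time is polynomial in $N,K,w$.*

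*Proof.* Treat each assignment to $\partial W\cap Q$ separately and take the union of the resulting lists. Up to a constant vector, $a(y)$ is a sum of edge vectors in a fixed dimension $d$.

The values of $Z$ are positive integers bounded by a number $R$ of polynomial bit length. Distinct values of $\log Z$ therefore differ by at least $1/R$. Round the edge vectors to polynomially many bits, so that each path sum changes by at most $1/(3R)$ in each coordinate. Keep one path for each vertex of the convex hull of the rounded sums. By convexity and the Lipschitz bound in (1), restricting to these paths loses at most $2/(3R)$. Hence it loses nothing.

To compute the hull, split the layers in half recursively and store a polytope for each pair of end nodes. Combine two halves by taking the union, over the middle node, of their Minkowski sums. Discard nonvertices by linear programming, and keep a witnessing path for each vertex.

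Every stored polytope has a formula of depth $O(\log 2K+\log N\log 2w)$, so Theorem 1 gives the bound. If $\partial W\cap S=\varnothing$, then $d=1$ and every polytope has at most two vertices. ∎

The case $w=1$ gives the **union rule**. Suppose disjoint, pairwise nonadjacent sets have sufficient lists of size at most $K$, and together have boundedly many neighbors. Then a sufficient list for their union can be computed with size and time $(NK)^{O(1)}$.

**Definition 5.** A graph is *$0$-shallow* if every component is a path. It is *$k$-shallow* if every component has a vertex whose deletion leaves that component $(k-1)$-shallow.

This is elimination distance to paths, in the sense of Bulian and Dawar (2016). The property is preserved by taking subgraphs and implies treewidth at most $k+1$.

> **Algorithm 1.** $\mathrm{Candidates}(W,k)$
>
> **Input:** a connected, $k$-shallow set of variables $W$.
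> **Output:** a sufficient list for $W$.
>
> 1. If $W$ is a path, apply Prune to the trellis of its successive query variables and return the result.
> 2. Find $v$ such that $W-v$ is $(k-1)$-shallow.
> 3. Call $\mathrm{Candidates}(W_i,k-1)$ on each component $W_i$ of $W-v$.
> 4. Combine these lists into $L$ by the union rule.
> 5. Return $L\times\operatorname{dom}(v)$ if $v\in Q$, and $L$ otherwise.

**Lemma 4.2.** *For fixed $k$ and $D$, marginal MAP on $k$-shallow graphs is solvable in polynomial time, for arbitrary $Q$.*

*Proof.* Run Algorithm 1 on each component and evaluate the returned candidates. Every set encountered has at most $k$ outside neighbors, all among the previously deleted vertices.

In step 1, each term involves at most two successive query variables of the path, so Lemma 4.1 applies with $w\le D$. Step 2 takes $N^{O(k)}$ time by exhaustive search. Each of the at most $k$ levels changes the list size from $K$ to $(NK)^{O(1)}$. ∎

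### 4.2 Complexity of marginal MAP

**Theorem 2.** *Fix a plated factor graph, any set of query variables, and $D\ge2$. If the graph has no crossing, marginal MAP is solvable in polynomial time. Otherwise it is NP-hard.*

*Proof.* See Appendix A.2. ∎

Thus mixing sums with maxima loses none of the models accepted by tensor variable elimination. The same algorithm also reaches the boundary for graphs without plates. The *comb* $C_k$ is a path on $k$ vertices with one leaf attached to each vertex.

**Theorem 3.** *Let $\mathcal C$ be a minor-closed class of graphs. Consider marginal MAP with primal graph in $\mathcal C$ and with $Q$ part of the input.*

1. *If some comb is not in $\mathcal C$, the problem is solvable in polynomial time for every fixed $D$.*
2. *Otherwise it is NP-hard for $D=8$.*

*Proof sketch* (see Appendix A.3 for the full proof). A graph with no $C_k$ minor is $2k^2$-shallow, so Lemma 4.2 applies. A comb with summed spine and queried leaves encodes Partition. ∎

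### 4.3 Marginal MAP with Markov plates

With Markov plates, the answer depends on the query. Unroll the graph with all indices ranging over $\mathbb Z$. Choose a plate $b$ and fix the indices of the plates above it.

Let $U_b$ be the primal graph on the corresponding copies of variables lying in $b$. Their other neighbors, at most $2|V|$ in number, are *outer* variables. A *home variable* is a copy whose home is $b$. The *time* of a copy is its index in $b$, and a connected set is *long* if its times are unbounded.

**Definition 6.** Plate $b$ *has a comb* if some long component of $U_b\cap S$ has a query neighbor in $U_b$. It *has a necklace* if some component of $U_b$

- contains a query variable,
- has a summed outer neighbor, and
- still contains a long component after its home query variables are deleted.

In Example 3.2 the time plate has a necklace and no comb. We use the Exponential Time Hypothesis (ETH) through its consequence that 3-coloring a graph on $m$ vertices has no $2^{o(m)}$ algorithm (Impagliazzo et al., 2001).

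**Theorem 4.** *Fix a Markov plated graph and its query variables.*

1. *If no plate has a comb or a necklace, marginal MAP is solvable in polynomial time for every fixed $D$.*
2. *Suppose no plate has a comb but some plate has a necklace. Let $r$ be the largest number of mutually nested plates with necklaces. For every fixed $D$, marginal MAP is solvable in time $\exp(O(\log^{r+1}N))$. For some fixed $D$, it has no $N^{o(\log N)}$ algorithm unless ETH fails.*
3. *If some plate has a comb, marginal MAP is NP-hard for some fixed $D$.*

*Proof.* See Appendices A.4 and A.5. ∎

The two bounds in case 2 match when $r=1$, as in Example 3.2. Under ETH, and for sufficiently large fixed $D$, every model in case 2 is neither polynomial nor NP-hard.

## 5 Application to Hierarchical Models

We apply the classification to three graph structures from the experiments of Obermeyer et al. (2019), absorbing observations into the tables.

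**Latent sentiment.** Maximize over the word sentiments and sum over the sentence sentiment. This is Example 3.1, so it takes polynomial time.

**Mixed-effect hidden Markov models.** Maximize over all behavior sequences and sum over the discrete group and individual effects. Only the time plate has lags, and it contains only home query variables. It has neither a comb nor a necklace. Exact joint decoding is therefore polynomial in the numbers of groups, individuals and time steps. The same argument applies to the most probable sequence under a mixture of a fixed number of finite-state Markov chains.

**Factorial hidden Markov models.** Maximize over one hidden chain and sum over the other. The summed chain is long and has query neighbors, so the time plate has a comb. For arbitrary tables and a sufficiently large fixed domain, the problem is NP-hard.

## 6 Conclusion

For bounded domains, exact marginal MAP is tractable well beyond the reach of constrained elimination orders. Independent plates add no obstruction to the one already present for sum-product inference. Combs determine the boundary for minor-closed classes, and Markov plates exhibit an intermediate, quasi-polynomial case.

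Our exponents grow rapidly with domain size and nesting depth, and we make no claim about practical speed. The lower bounds allow a separate, high-precision table for every factor copy. The exact power of $\log N$ in Theorem 4 for $r\ge2$ remains open.

## A Proofs

### A.1 Proof of Theorem 1

Assume $h\ge1$. We bound the number of linear regions of a perturbed support function.

**Cells.** Call the union gates *switches*, and give each switch $v$ an offset $c_v$. Define functions of $\theta\in\mathbb R^d$ recursively. A leaf $p$ computes $\langle\theta,p\rangle$, a sum gate computes $f'+f''$, and a switch computes $\max(f'+c_v,f'')$. At a switch put $g_v=f'+c_v-f''$.

Fix a simplex with the origin in its interior, defined by $d+1$ further affine inequalities $g_v\ge0$. The switches and these facets are the *constraints*. A switch at distance $i$ from the root has *height* $h-i\ge1$. Facets have height zero.

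A sign vector $\sigma$ chooses an input at each switch, with $+$ denoting the first, and equals $+$ on facets. Following these choices turns $g_v$ into an affine function $g_v^\sigma$, which depends only on the signs strictly below $v$. The *cell* of $\sigma$ is
$$\{\theta:\ \sigma_vg_v^\sigma(\theta)\ge0\text{ for all constraints }v\}.$$
By induction, $g_v=g_v^\sigma$ wherever the inequalities strictly below $v$ hold. The cells cover the simplex.

Each $\sigma$ selects one sum of leaves. Each vertex of the output polytope is the unique maximizer of $\langle\theta,\cdot\rangle$ for some $\theta$ in the interior of the simplex. For sufficiently small offsets, a cell containing this $\theta$ selects that vertex. So it suffices to count nonempty cells.

**General position.** For fixed $\sigma$, the constant terms of the $g_v^\sigma$ are an invertible triangular linear function of the offsets and facet constants. If some $g_v^\sigma$ have dependent gradients and a common zero, their constant terms satisfy a nontrivial linear equation. There are finitely many sign vectors and subsets of constraints. An arbitrarily small perturbation therefore ensures, for every $\sigma$, that any of the $g_v^\sigma$ with a common zero have independent gradients.

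Thus at most $d$ constraints vanish at any point of the simplex. Call the point a *corner* if exactly $d$ vanish. Every nonempty cell is a polytope and so contains a corner. Every corner belongs to at most $2^d$ cells.

**Counting corners.** For a set $B$ of $d$ constraints, let $\nu(B)$ count the corners at which $B$ vanishes, and let $H(B)$ be the sum of its heights. Put $C=4d+2$. We prove by induction on $H(B)$ that
$$\nu(B)\le C^{H(B)}.\tag{2}$$
This is clear if $B$ consists of facets. Otherwise let $v$ be a highest member of $B$. Let $R$ consist of all facets and all switches below members of $B$, excluding $B$ itself. Every member of $R$ has smaller height than $v$. For each $j\ge1$, at most $d2^j$ of them have height exactly $j$ less than $v$. This also covers the facets, since $d+1\le2d$.

Take a corner $\theta$ for $B$. Define $\tau$ to be $+$ on $B$ and the sign of $g_u(\theta)$ on $u\in R$. The set $B\cup R$ contains all switches below its members. Hence the inequalities $\tau_ug_u^\tau\ge0$, for $u\in B\cup R$, define a polytope on which $g_u=g_u^\tau$.

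The point $\theta$ is a simple vertex of this polytope. Follow the edge that keeps $B-v$ at zero and makes $g_v$ positive. It ends at a corner $\theta'$ for $B-v+u$, for some $u\in R$.

No other member of $R$ vanishes at $\theta'$. Therefore $\theta'$ and the single sign $\tau_u$ determine $\tau$. They then determine $\theta$, as the unique common zero of the $g_b^\tau$ with $b\in B$. It follows that
$$\nu(B)\le2\sum_{u\in R}\nu(B-v+u)\le 2d\,C^{H(B)}\sum_{j\ge1}(2/C)^j=C^{H(B)}.$$
This proves (2). Summing over $B$, the number of nonempty cells is at most
$$2^d\Bigl(d+1+\sum_{i=1}^h2^{h-i}C^i\Bigr)^d\le(4C^h)^d\le C^{d(h+1)}.\qquad∎$$

### A.2 Proof of Theorem 2

**No crossing.** Call variables $u,w$ of the plated graph *linked* if a walk joins them whose interior variables and factors lie in every plate of $P(u)\cup P(w)$. Variables sharing a factor are linked. Linked variables have comparable plate sets, since otherwise there is a crossing.

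In a connected component of the plated graph, choose $u$ with the fewest plates. For any other variable $w$ there, take a shortest sequence $u=v_0,\dots,v_m=w$ with consecutive members linked. We have $P(v_0)\subseteq P(v_1)$. If some $P(v_i)$ contained both $P(v_{i-1})$ and $P(v_{i+1})$, those two variables would be linked, shortening the sequence. Thus the plate sets increase along the sequence, and $P(u)\subseteq P(w)$.

Consequently the indices in $P(u)$ are constant on each component of the corresponding unrolled graph. Each such component contains at most one copy of $u$. Deleting $u$ creates no crossing, so by induction every unrolling is $|V|$-shallow. Lemma 4.2 applies.

**A crossing.** We reduce from Max-Cut on $n$ vertices. Give plates $a,b$ size $n$, give all other plates size one, and restrict all variables to two values. The crossing unrolls to internally disjoint paths from $u_i$ to $w_j$, one for each pair $(i,j)$.

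Using equality factors along a path, we can impose any function of its endpoints. Impose $u_i=w_i$. For each edge $ij$ of the input graph with $i<j$, give weight $\Lambda$ to $u_i\ne w_j$ and weight one to equality. All other factors are one.

Let $m$ be the number of unrolled variables and $c$ the maximum cut size. Whatever $Q$ is,
$$\Lambda^c\le\max_yZ(y)\le2^m\Lambda^c.$$
Taking $\Lambda=2^{m+1}$ determines $c$. ∎

### A.3 Proof of Theorem 3

**An excluded comb.** Bienstock et al. (1991) proved that a graph excluding a forest on $m$ vertices as a minor has pathwidth at most $m-2$. A graph with no $C_k$ minor thus has a path decomposition with bags of size at most $2k-1$.

A *chain* is a sequence of disjoint vertex sets, called blocks, in which consecutive blocks are adjacent and each block induces a connected graph that is not a path.

A chain of length $k$ gives a $C_k$ minor. Within each block, take a shortest path from its entry vertex to its exit vertex, using a single vertex in the end blocks. This path is induced, so it does not cover the block. Some other vertex of the block is therefore adjacent to it and supplies the leaf.

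Consider a connected graph whose longest chains have length $\rho\ge1$. Any two of them intersect. Otherwise join them by a shortest path, and absorb its interior into the block where it starts. Keep the longer side of each chain, including the joined blocks. This produces a chain of length at least $\rho+1$.

Each longest chain is connected, so the bags meeting it form an interval. These intervals intersect pairwise, and hence one bag meets every longest chain. Deleting that bag decreases $\rho$ in every remaining component.

Initially $\rho\le k-1$, and a connected graph with $\rho=0$ is a path. The graph is therefore $(k-1)(2k-1)$-shallow, and Lemma 4.2 applies.

**All combs.** Hardness results of this kind are known (de Campos, 2011). We give a short reduction that is used again below.

Given positive integers $a_1,\dots,a_n$, let the leaves be query bits $y_i$. The summed spine carries a subset of $\{0,1\}$, which starts empty and must end full. At step $i$ the subset may stay unchanged, with weight one. If it lacks $y_i$, it may instead gain $y_i$, with weight $a_i$.

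Storing a copy of $y_i$ in the spine variable makes all factors pairwise, with domains of size at most eight. We obtain
$$Z(y)=\Bigl(\sum_{y_i=0}a_i\Bigr)\Bigl(\sum_{y_i=1}a_i\Bigr).$$
This attains $(\sum_i a_i)^2/4$ exactly when the integers have an equal partition. ∎

### A.4 Proof of Theorem 4: upper bounds

**Lemma A.1.** *Consider a subgraph of $U_b$ induced by all copies of some set of variables of the plated graph.*

1. *In a component that is not long, any two times differ by at most $|V|$.*
2. *A long component is invariant under a time shift by some $p\ge1$. For every $T$, it contains a simple path of length $O(T)$ spanning at least $T$ times. The vertices of these paths are shifts, by multiples of $p$, of vertices from one finite set.*

*Proof.* An edge changes time by at most one, and if it changes time then its earlier endpoint is a home variable. A component whose times differ by more than $|V|$ therefore contains two copies of the same home variable. It is invariant under the shift between them, and so is long. For part 2, concatenate shifts of a path between these two copies and erase loops. ∎

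Every finite unrolling has bounded treewidth. Indeed, traverse the nested indices in order, keeping in the current bag the variables at the current and previous index of each enclosing plate.

Assume there is no comb. Working outward from the innermost plates, we compute a sufficient list for every component of every instance of a plate. Let $\Gamma$ be such a component for $b$. It lies in a component $\Gamma^*$ of $U_b$ and has boundedly many outer neighbors. We may assume it contains a query variable.

Suppose the components of its child instances have lists of size at most $K$. These components are pairwise nonadjacent. Those within a bounded time interval together have boundedly many neighbors. The union rule and products of lists therefore give the following fact.

> $(*)$ Any union of child components and home variables within a bounded time interval has a sufficient list computable with size and time $(NK)^{O(1)}$.

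Let $H$ denote the home query variables.

**Case 1: no component of $\Gamma^*-H$ is long.** Group the components of $\Gamma-H$ by their earliest time. By Lemma A.1 and $(*)$, each group has a list of size $(NK)^{O(1)}$.

Each term of the log-message involves query variables from at most one group, together with variables of $H$ in a bounded time window around that group. A term involving no group spans at most two times.

Form a layered graph whose nodes record the values of $H$ in a sliding window. Its edges also choose a list entry for one group. The width is bounded, so Lemma 4.1 gives size and time $(NK)^{O(1)}$.

**Case 2: some component of $\Gamma^*-H$ is long.** Use $(*)$ to obtain a list for each time slice of $\Gamma$. Since there is no comb, every summed component with a query neighbor in $\Gamma$ has bounded time span. The other summed components contribute constant terms.

Thus each nonconstant term involves a bounded window of slices. Record the list entries for that window in the nodes of a layered graph, which has width $(NK)^{O(1)}$.

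If $\Gamma$ has no summed outer neighbor, the last assertion of Lemma 4.1 gives size and time $(NK)^{O(1)}$. Otherwise $b$ has a necklace, and the lemma gives $\exp(O(\log N\log NK))$.

Finally, combine the components of the outermost plates by the union rule. Append all assignments to the unplated query variables and evaluate the candidates. A plate without a necklace multiplies $\log NK$ by a constant, while a plate with one multiplies it by $O(\log N)$. Both upper bounds follow. ∎

### A.5 Proof of Theorem 4: lower bounds

We first prove a lower bound for a path problem, then express that problem as marginal MAP, and finally embed it in any necklace.

**Lemma A.2.** *Consider layered directed graphs with integer edge weights $X\ge0$ and $Y$, extended additively to paths. Under ETH, no $N^{o(\log N)}$ algorithm decides whether some path through all layers has $X^2\ge Y$.*

*Proof.* Given a 3-coloring instance on $m$ vertices, put $k=\lceil\sqrt m\rceil$. Split the vertices into $k$ groups of size $k$, adding isolated vertices if needed. Encode a coloring of one group by a digit in $\{0,\dots,n-1\}$, where $n=3^k$. Set
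$$B=kn,\qquad\varepsilon_0=\frac1{24B},\qquad\varepsilon_j=\varepsilon_{j-1}^3.$$

**Construction.** For $|\beta|\le\varepsilon_j$ we define a graph $G_j(\beta)$ with rational weights. Every layer has nodes $0,\dots,B$. The graph $G_0(\beta)$ is a single layer. For $j\ge1$, write $\varepsilon=\varepsilon_j$ and concatenate:

1. $G_{j-1}(2\beta-4\varepsilon)$, with all weights halved;
2. a *level-$j$* layer of edges $\rho\to\rho+d$, for all digits $d$ with $\rho+d\le B$, having $X=\varepsilon d$ and $Y=(\varepsilon^2-\beta\varepsilon/2)d^2$;
3. the reverse of $G_{j-1}(4\varepsilon)$, with all weights halved.

For a path from $\sigma$ to $\sigma'$, also add $\beta\varepsilon(\sigma'^2-\sigma^2)/2$ to $Y$, charging it to the first and last edges. The recursive parameters are admissible because $6\varepsilon_j\le\varepsilon_{j-1}$. Every path has $0\le X\le1$.

The one-node paths in $G_0$ are *consistent* and spell the empty string. A path in $G_j$ is consistent if its two recursive parts, the second read backward, are consistent and spell the same string. It spells that string followed by its middle digit.

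By induction, a consistent path spelling $d_1,\dots,d_j$ has $X=\sum_i\varepsilon_i d_i$ and runs from $\sigma$ to $\sigma+d_j$, with the convention $d_0=0$. It exists whenever $\sigma+jn\le B$. Different strings of length $j$ have $X$-values at least $\varepsilon_j$ apart.

**Consistency is detected by the objective.** Define the *slack* of a path starting at $\sigma$ by
$$\Delta=Y-X^2-\beta\sigma X.$$
We claim that $\Delta=0$ for consistent paths and $\Delta\ge\varepsilon_j$ for all others. This holds for $j=0$.

Let $X_1,X_2$ and $\Delta_1,\Delta_2$ be the values and slacks of the two recursive parts before halving. They start at $\sigma$ and $\sigma'$ respectively. Expanding the definitions gives
$$\begin{aligned}
\Delta={}&\frac{(X_1-X_2)^2}{4}+\frac{\Delta_1+\Delta_2}{2}+\frac{\beta\sigma(X_1-X_2)}2\\
&+2\varepsilon\Bigl(\sigma'X_2-\sigma X_1-d\,\frac{X_1+X_2}2\Bigr)+\frac{\beta\varepsilon}2\bigl(\sigma'^2-(\sigma+d)^2\bigr).
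\end{aligned}$$
For a consistent path, all five terms vanish. Otherwise one part is inconsistent or their strings differ, so the first two terms total at least $\varepsilon_{j-1}^2/4$.

The last three terms have total absolute value at most $B\varepsilon/2+4B\varepsilon+2B^2\varepsilon^2\le5B\varepsilon$. Since $\varepsilon_{j-1}^2/4\ge6B\varepsilon$, the claim follows. In particular, a path in $G_k(0)$ has $X^2\ge Y$ exactly when it is consistent.

**Checking the coloring.** After the first level-$j$ layer, every lower level occurs before the first level-$(j+1)$ layer, or before the end if $j=k$. Enlarge the nodes by one register that remembers the level-$j$ digit throughout this stretch.

Delete edges that store an improper coloring of a group. Also delete edges whose digit conflicts with the stored coloring. A consistent path survives exactly when the input graph is 3-colorable.

The graph has $2^{O(k)}$ nodes and edges, and its weights have a common denominator $q$ with $2^{O(k)}$ bits. Multiply $X$ by $q$ and $Y$ by $q^2$. The instance has length $N=2^{O(\sqrt m)}$, so an $N^{o(\log N)}$ algorithm would take time $2^{o(m)}$. ∎

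**Lemma A.3.** *The problem in Lemma A.2 reduces in polynomial time to marginal MAP with unary and pairwise factors on the following variables:*

- *summed variables $g,s_0,\dots,s_L$ with at most four values;*
- *query bits $y_{ti}$, for $1\le t\le L$, adjacent to $s_{t-1}$ and $s_t$.*

*For each $t$, at most one bit $y_{ti}$ is also adjacent to $g$. There are no other edges.*

*Proof.* Subdivide edges according to the binary digits of $X$. Then in layer $t$ we have $X(e)=\alpha_tb_t(e)$, with $b_t(e)\in\{0,1\}$ and $\alpha_t$ independent of $e$.

List the edges of each layer with those having $b_t=0$ first. Encode the choice of edge number $v+1$ by a bit string $y_t$ consisting of $v$ ones followed by zeros. On these strings, every integer function of the edge is an affine function of $y_t$ with integer coefficients. Moreover $b_t$ is either constant or a single bit of $y_t$.

Number the nodes. Let $h_t,l_t,H_t,L_t,Y_t$ be the affine expressions for the chosen edge's head, tail, squared head, squared tail and $Y$-weight. Define
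$$\begin{aligned}
F(y)={}&\Bigl(\sum_t\alpha_tb_t\Bigr)^2-\sum_tY_t
+C_1^2\sum_{t<L}\bigl[(h_t+l_{t+1})^2-2H_t-2L_{t+1}\bigr]\\
&+C_2^2\sum_t\Bigl[\Bigl(\sum_i y_{ti}\Bigr)^2-\sum_i(2i-1)y_{ti}\Bigr].
\end{aligned}$$
The last bracket is zero on valid strings and at most $-1$ on others. On valid strings, the preceding bracket equals $-(h_t-l_{t+1})^2$. Choose integers $C_1$ and then $C_2$ sufficiently large, with polynomial bit length. Then $F(y)\ge0$ exactly when $y$ encodes a path with $X^2\ge Y$.

After expanding constants, $F(y)-F(0)$ is a linear form plus a sum of squares of linear forms, all with integer coefficients. Let $\Lambda\ge1$ bound the total absolute value of these coefficients.

For each square $(\sum_i a_iy_i)^2$, introduce a summed sign $s$ with weight $1/2$ and factors $(1+s\delta a_i+\delta^2a_i^2/2)^{y_i}$. For each linear term $cy_i$, introduce the factor $(1+\delta^2c/2)^{y_i}$. When $\delta\Lambda$ is small these are positive, and Taylor expansion of $\log\cosh$ gives
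$$2\delta^{-2}\log Z(y)=F(y)-F(0)+O(\delta\Lambda^3).$$
Take $\delta=1/(C\Lambda^3)$ for a large absolute constant $C$. The maximum of $Z$ then determines the integer $\max F$.

Let $g$ be the sign for the first square. Let $s_t$ collect the signs for the at most two other squares indexed by $t$. These involve only $y_t$ and $y_{t+1}$, as required. ∎

**Embedding the reductions.** Any finite subgraph of $U_b$, together with its outer neighbors, occurs in a finite unrolling after shifting indices. We fix unused variables and set unused factors to one.

A query bit can be *copied* along any path, by giving each vertex an extra binary coordinate and imposing equalities. Exactly one setting of these coordinates has nonzero weight. Copying therefore preserves the optimum whether the vertices are summed or maximized. Domains remain bounded if each vertex carries boundedly many copies.

*A comb.* Take a long path in the summed component, as in Lemma A.1. Choose $n$ of its vertices at times separated by a sufficiently large constant. The component has a query neighbor and is shift-invariant. So shifts of finitely many fixed paths join the chosen vertices, disjointly, to $n$ query variables.

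Copy these query bits to the chosen vertices and run the Partition construction of Appendix A.3 along the long path. Its other vertices pass the state on unchanged. Plate sizes are $O(n)$ and domains are bounded, which proves part 3.

*A necklace and no comb.* Let $\Gamma$ be the component witnessing the necklace, and let $g$ be its summed outer neighbor. By Lemma A.1, take an arbitrarily long path in $\Gamma$ that avoids the home query variables.

Cut this path at its home variables, all of which are summed. Each segment between consecutive home variables is a single edge or has its interior in one instance of a child plate. Call a segment *active* if it contains a query variable.

Since $\Gamma$ is connected and contains a query variable, every summed component in $\Gamma$ has a query neighbor. There is no comb, so these components have bounded time span. A path spanning $O(L)$ times therefore supplies $L$ consecutive active segments.

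Impose equality along each intervening run of inactive segments. These runs, together with the two extreme endpoints, serve as $s_0,\dots,s_L$.

Replicate each active segment as often as Lemma A.3 requires, by shifting its child-plate index. These shifts fix its endpoints. The original path is simple and has bounded child indices, so shifts by multiples of a large constant give disjoint interiors. In each replica, use one query variable as $y_{ti}$ and copy it along the interior, so that both endpoints can interact with it.

For the one bit of $y_t$ that must interact with $g$, copy it onward to an endpoint of its segment, and from there through $\Gamma$ to a neighbor of $g$. By shift invariance, these last routes can be chosen as shifts of finitely many fixed paths. Only boundedly many begin at each time, so each vertex carries boundedly many copies.

This realizes the instance of Lemma A.3 with bounded domains and polynomial plate sizes. Lemma A.2 now gives the lower bound in part 2. ∎
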